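# ON THE EXISTENCE OF LAGRANGE MULTIPLIERS IN OPTIMAL CONTROL OF A SINGULAR PDE WITH CONTROL AND STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study a tracking problem for a non-monotone elliptic equation of MEMS type in up to three dimensions. The state is bounded from below, and the control is confined to an interval $[u_a,u_b]$ with $u_a\leqslant0<u_b$. Without assuming invertibility of the linearized equation or a Slater condition, we characterize the local minimizers that satisfy the first order optimality system, and we show that the multipliers can then be chosen with finite energy. All local minimizers satisfy the system unless the product of the voltage parameter and $u_b$ lies in a closed set of Hausdorff dimension at most $1/2$, which is independent of the cost functional. For the MEMS nonlinearity, there is no exception if the deflection is limited to one third of the gap. In two and three dimensions, no larger fraction has this property on all domains.

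## 1 INTRODUCTION

A pointwise bound on the state keeps a singular nonlinearity finite, but it does not make the equation well-posed. One control may still have several states, and the linearization may have a kernel. Optimality conditions are therefore usually derived under nondegeneracy hypotheses on the unknown minimizer. Our aim is to decide, for a model from microelectromechanical systems (MEMS), when such hypotheses are needed.

Let $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, be a bounded domain that is convex or of class $C^{1,1}$. Let $g\in C^2(-1,\infty)$ satisfy $g>0$ and $g'\leqslant0$. The MEMS model corresponds to

$$g(t)=(1+t)^{-2}.\tag{1.1}$$

Given $y_d\in L^2(\Omega)$ and constants

$$\alpha,\beta>0,\qquad 0<M<1,\qquad -\infty\leqslant u_a\leqslant0<u_b\leqslant\infty,$$

we study the problem

$$(\mathcal P)\qquad\begin{cases}\min\limits_{u,y}\ J(u,y):=\dfrac12\|y-y_d\|_{L^2(\Omega)}^2+\dfrac\alpha2\|u\|_{L^2(\Omega)}^2\\[1mm] -\Delta y+\beta u\,g(y)=0,\quad y|_{\partial\Omega}=0,\\ y\geqslant-M,\quad u_a\leqslant u\leqslant u_b.\end{cases}$$

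Clason and Kaltenbacher [7] introduced this problem for (1.1) without control bounds. Their Theorem 3.5 provides a measure multiplier and an adjoint state in $W_0^{1,s}(\Omega)$, $s<\frac n{n-1}$. Its proof requires the linearized operator to be injective at the minimizer [7, (3.1)]. Without control bounds that hypothesis is easy to remove, because the derivative of the equation with respect to $u$ is invertible. This argument is lost under the physical bounds $0\leqslant u\leqslant1$, which are set aside in [7, Remark 1.1]. We prove the following.

- *Characterization* (Theorem 2.5). A local minimizer satisfies the optimality system if and only if there is no component of $\{y>-M\}$ on which $u\equiv u_b$. In that case the adjoint state can be chosen in $H_0^1(\Omega)\cap L^\infty(\Omega)$ and the measure in $H^{-1}(\Omega)$.
- *Conditions on the data alone* (Theorem 3.5). All local minimizers satisfy the system if $u_b=\infty$, or if $\beta u_b$ avoids a closed set of Hausdorff dimension at most $1/2$ that depends only on $\Omega$, $g$ and $M$. For (1.1) and $M\leqslant1/3$, no value has to be avoided.
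- *Sharpness* (Theorem 4.3). For (1.1) and $0\leqslant u\leqslant1$, the system can fail at every global minimizer. This happens on each domain if $M$ is close to $1$. For $n\in\{2,3\}$, it happens on a suitable domain for each $M>1/3$.

Control of non-monotone elliptic equations with state constraints was studied by Bonnans and Casas [3]. They obtain conditions of Fritz John type, and normality under further hypotheses such as unrestricted control variations on an open set. Recently, Vexler [16] proved normality for additive box-constrained controls and possibly singular linearizations, provided the inactive set has positive measure, and gave a counterexample without this proviso. That work has no state constraint and relies on unique continuation, which is not available across the support of a measure. Clarke's calmness argument [6, Section 6.4] gives normality for almost all levels of an inequality constraint. It concerns global minimizers, however, and the excluded null set depends on the cost. Multipliers in $H^{-1}(\Omega)$ were found for well-posed state equations by Casas, Mateos and Vexler [5], and we adopt their idea of bounding the potential of the multiplier on the contact set. The number $1/3$ is known as a lower bound for the pull-in distance [8].

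Section 2 treats the linearized constraints and derives the characterization. Section 3 relates degenerate feasible points to an obstacle problem and proves a theorem of Sard type for it. Section 4 contains the counterexamples. We close the present section with notation and some classical facts.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $t^\pm=\max\{\pm t,0\}$, and $\chi_E$ for the indicator function of $E$. Let

$$\mathcal Y:=H^2(\Omega)\cap H_0^1(\Omega),\quad \mathcal Y_M:=\{y\in\mathcal Y:y\geqslant-M\},\quad \mathcal U_{ad}:=\{u\in L^2(\Omega):u_a\leqslant u\leqslant u_b\}.$$

The operator $-\Delta:\mathcal Y\to L^2(\Omega)$ is an isomorphism, and $\mathcal Y\hookrightarrow C^{0,1/2}(\overline\Omega)$. Local minimizers are understood in the norm of $L^2(\Omega)\times\mathcal Y$.

Let $\Gamma(x,\xi)$ be the Dirichlet Green function of $-\Delta$, and let $\Gamma\mu=\int\Gamma(\cdot,\xi)\,d\mu(\xi)$. For measures $\mu\geqslant0$ with compact support in $\Omega$ we use the following facts; see [1], [13] and [4, Section 6.4]. They are elementary for $n=1$.

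- **(F1)** The potential $\Gamma\mu$ is superharmonic, hence lower semicontinuous. It is harmonic off $\operatorname{supp}\mu$, tends to zero at $\partial\Omega$, and is positive unless $\mu=0$. Conversely, a superharmonic function that is harmonic off a compact set and tends to zero at $\partial\Omega$ is the potential of a measure on that set.
- **(F2)** If $\Gamma\mu$ is bounded on $\operatorname{supp}\mu$, then it is bounded on $\Omega$. In this case $\mu\in H^{-1}(\Omega)$, $\Gamma\mu$ is a quasi-continuous element of $H_0^1(\Omega)$, and $\langle\mu,v\rangle=\int v\,d\mu$ for all quasi-continuous $v\in H_0^1(\Omega)$.
- **(F3)** Let $s$ be superharmonic in $\Omega$ and let $V\Subset\Omega$ be open. If $s_1\in C(\overline V)$ is superharmonic in $V$ and $s_1\geqslant s$ on $\partial V$, then replacing $s$ by $\min\{s,s_1\}$ in $V$ gives a superharmonic function in $\Omega$.

## 2 CONTROL AND STATE CONSTRAINTS

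We treat the state equation as the constraint $G(u,y):=-\Delta y+\beta ug(y)=0$. The map $G$ is continuously differentiable from $L^2(\Omega)\times\{y\in\mathcal Y:\min y>-1\}$ to $L^2(\Omega)$.

### 2.1 STATE EQUATION

Fix a feasible pair $(u,y)$ and set

$$K:=\{y=-M\},\qquad c:=\beta ug'(y)\in L^2(\Omega),\qquad L:=-\Delta+c.$$

The contact set $K$ is compact in $\Omega$. The Laplacian of an $H^2$ function vanishes almost everywhere on each level set, so

$$u=c=0\quad\text{a.e. on }K.\tag{2.1}$$

We call $(u,y)$ *regular* if it satisfies Robinson's condition

$$0\in\operatorname{int}D,\qquad D:=L(\mathcal Y_M-y)+\beta g(y)(\mathcal U_{ad}-u)\subset L^2(\Omega).\tag{2.2}$$

For $e,f\in L^2(\Omega)$, consider the following system for $p\in L^2(\Omega)$ and a finite measure $\mu$:

$$\begin{cases}(p,Lz)=(f,z)+\int z\,d\mu&\text{for all }z\in\mathcal Y,\\ (e+\beta g(y)p,\,v-u)\geqslant0&\text{for all }v\in\mathcal U_{ad},\\ \mu\geqslant0,\quad\operatorname{supp}\mu\subset K.\end{cases}\tag{2.3}$$

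A solution with $e=f=0$ and $p\neq0$ is called an *abnormal multiplier*.

**Lemma 2.1.** *The following statements hold for arbitrary bounds $u_a<u_b$.*

*(a) The pair $(u,y)$ is regular if and only if it has no abnormal multiplier.*

*(b) Let $(u,y)$ be regular and locally minimize, among feasible pairs, a functional $\Phi\in C^1(L^2(\Omega)\times L^2(\Omega))$. Then (2.3) is solvable for $e=\Phi_u(u,y)$ and $f=-\Phi_y(u,y)$.*

*(c) If $(u,y)$ is regular, then each of its neighborhoods contains a feasible pair for every parameter $\beta'$ sufficiently close to $\beta$.*

*Proof.* We first show that $p$ solves (2.3), together with some $\mu$, if and only if

$$(e,v-u)-(f,z)+\big(p,Lz+\beta g(y)(v-u)\big)\geqslant0\quad\text{for all }v\in\mathcal U_{ad},\ z\in\mathcal Y_M-y.\tag{2.4}$$

Clearly (2.3) implies (2.4). Conversely, $z=0$ in (2.4) gives the variational inequality. The choice $v=u$ shows that $\ell(z):=(p,Lz)-(f,z)$ is nonnegative for $z\geqslant0$. Moreover, $\ell(z)=0$ if $z$ vanishes near $K$, because then $y\pm tz\in\mathcal Y_M$ for small $t$. Thus $\ell$ is a nonnegative distribution supported in $K$, hence a measure. Cutting off and mollifying extends this representation to all $z\in\mathcal Y$.

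(a) As a compact perturbation of $-\Delta$, the operator $L:\mathcal Y\to L^2(\Omega)$ has a closed range $R$ of finite codimension. By the open mapping theorem, $L(\mathcal Y_M-y)$ has interior points relative to $R$. The convex set $B=\beta g(y)(\mathcal U_{ad}-u)$ contains $0$, and its span contains the dense subspace $L^\infty(\Omega)$. Hence $B$ contains a basis $b_1,\dots,b_k$ of a complement of $R$. It follows that

$$L(\mathcal Y_M-y)+\operatorname{conv}\{0,b_1,\dots,b_k\}\subset D$$

has interior points. By separation, $0\notin\operatorname{int}D$ if and only if some $p\neq0$ is nonnegative on $D$. This is (2.4) with $e=f=0$.

(b) For a $C^1$ equality constraint on a closed convex set, condition (2.2) yields a multiplier satisfying (2.4) by the theorem of Zowe and Kurcyusz [17].

(c) This is Robinson's stability theorem [14, Theorem 1]. Its hypotheses are (2.2) and the joint continuity of $G$ and $G'$ in $(u,y,\beta)$. □

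The sign condition $u_a\leqslant0$ allows us to improve the multipliers.

**Lemma 2.2.** *Let $\nu\in\{0,1\}$, and let $(p,\mu)$ solve (2.3) with $e=\nu\alpha u$ and $f=\nu(y_d-y)$. Then there is a solution $(\tilde p,\tilde\mu)$ with $\tilde p=p$ a.e. on $\Omega\setminus K$ and*

$$\tilde p\in H_0^1(\Omega)\cap L^\infty(\Omega),\qquad\tilde\mu\in H^{-1}(\Omega),\qquad\tilde p-\Gamma\tilde\mu\in\mathcal Y.$$

*If $\nu=0$, the representative $\Gamma\tilde\mu-\Gamma(c\tilde p)$ of $\tilde p$ is nonpositive everywhere on $K$.*

*Proof.* For $\nu=1$, the variational inequality means

$$u=\operatorname{proj}_{[u_a,u_b]}\big(-\tfrac\beta\alpha g(y)p\big).\tag{2.5}$$

For $\nu=0$, it means

$$u=u_a\ \text{ a.e. on }\{p>0\},\qquad u=u_b\ \text{ a.e. on }\{p<0\},\tag{2.6}$$

where the respective set is null if the bound is infinite. In both cases $|cp|\leqslant C(|p|+p^2)$, and

$$u\leqslant0\ \text{ a.e. on }\{p>0\},\ \text{ with strict inequality if }u_a<0.\tag{2.7}$$

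*Step 1.* We show that $p$ has a lower semicontinuous representative with

$$\tfrac12\Gamma\mu-C\leqslant p\leqslant\tfrac32\Gamma\mu+C\quad\text{everywhere in }\Omega.\tag{2.8}$$

Taking $z=\Gamma\varphi$ with $\varphi\in C_c^\infty(\Omega)$ in (2.3) gives

$$p=\Gamma\mu+r,\qquad r:=\Gamma(f-cp).$$

If $cp\in L^2(\Omega)$, then $r\in\mathcal Y$, and we use this representative. This covers $n\leqslant2$, where $p\in L^s(\Omega)$ for all $s<\infty$.

Otherwise $n=3$. The bound $0\leqslant\Gamma(x,\xi)\leqslant(4\pi|x-\xi|)^{-1}$ gives $p\in L^s$ for $s<3$. Hence $cp\in L^s$ for $s<3/2$, then $r\in L^s$ for $s<\infty$, and finally $cr\in L^s$ for $s<2$. Therefore $r_1:=\Gamma(f-cr)$ is bounded and continuous in $\Omega$. Substituting $cp=c\,\Gamma\mu+cr$, we obtain

$$p(x)=\int_K(\Gamma-k)(x,\xi)\,d\mu(\xi)+r_1(x),\qquad k(x,\xi):=\int_\Omega\Gamma(x,\eta)c(\eta)\Gamma(\eta,\xi)\,d\eta.$$

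The kernel $k$ is continuous for $x\neq\xi$. By the Cauchy–Schwarz inequality, $|k(x,\xi)|\leqslant C\|c\|\,|x-\xi|^{-1/2}$. Since $\Gamma(x,\xi)\geqslant(4\pi|x-\xi|)^{-1}-C$ on $\Omega\times K$, we have $|k|\leqslant\frac12\Gamma+C$ there. With the value $+\infty$ on the diagonal, $\Gamma-k$ is thus lower semicontinuous and bounded below. Fatou's lemma gives the claim.

*Step 2.* The set $V:=K\cap\{p>0\}$ is open. Indeed, each $x_0\in V$ is the center of a ball on which $p>0$. By (2.7), $y$ is superharmonic on this ball. It attains its minimum at $x_0$, so the ball lies in $K$.

If $V=\emptyset$, then $\Gamma\mu$ is bounded on $K$ by (2.8). By (F2) and (2.8), $p$ is bounded. Hence $cp\in L^2(\Omega)$, and $(p,\mu)$ itself has the asserted properties.

*Step 3.* Let $V\neq\emptyset$. Then (2.1) and (2.7) force $u_a=0$, so $c=0$ a.e. on $\{p>0\}$. As $p$ is bounded below, $cp\in L^2(\Omega)$ and $r\in\mathcal Y$. Put $\psi:=\Gamma|f|\in\mathcal Y$ and

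$$\tilde p:=\min\{p,\psi\}\ \text{ in }V,\qquad\tilde p:=p\ \text{ in }\Omega\setminus V.$$

In $V$ we have $-\Delta(\psi-r)=|f|-f\geqslant0$. On $\partial V\subset K\setminus V$ we have $p\leqslant0\leqslant\psi$. By (F3) and (F1), $\tilde p-r=\Gamma\tilde\mu$ for a measure $\tilde\mu\geqslant0$ on $K$.

Since $c\tilde p=cp$, the pair $(\tilde p,\tilde\mu)$ solves the first line of (2.3). It solves the second because $u=0=u_a$ and $\tilde p\geqslant0$ on $V$. Finally, $\tilde p\leqslant\psi$ on $K$, so (F2) applies. For $\nu=0$ we have $\psi=0$. □

We call a connected component of $\Omega\setminus K$ *saturated* if $u=u_b$ a.e. on it.

**Lemma 2.3.** *Suppose that $(u,y)$ is not regular. Then $u_b<\infty$, and there are a nonempty union $E$ of saturated components and a function $q\in H_0^1(\Omega)$ such that $q>0$ in $E$, $q=0$ a.e. outside $E$, and*

$$\Delta q-\beta u_b\,g'(y)\,q=\mu\tag{2.9}$$

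*for a measure $\mu\geqslant0$ supported in $K$.*

*Proof.* Let $(p,\mu)$ be an abnormal multiplier. If $p$ vanished a.e. on $\Omega\setminus K$, then (2.1) would give $cp=0$ and $p=\Gamma\mu$, and (F1) would give $p=0$. Hence the multiplier supplied by Lemma 2.2 is again abnormal, and we denote it by $(p,\mu)$.

By (2.7) and $g'\leqslant0$, we have $c\geqslant0$ on $\{p>0\}$. Testing $Lp=\mu$ with $p^+$ and using (F2) yields

$$\|\nabla p^+\|^2\leqslant\int_Kp^+\,d\mu=0.$$

Thus $q:=-p\geqslant0$. By (2.6), $u=u_b$ a.e. on $\{q>0\}$. This gives $u_b<\infty$ and (2.9), and by (2.1) also $q=0$ a.e. on $K$. In $\Omega\setminus K$ the function $q$ is superharmonic, so on each component it is positive or identically zero. Let $E$ be the union of the components where it is positive. □

### 2.2 CONTROL PROBLEM

Existence is obtained as in [7, Theorem 3.4].

**Theorem 2.4.** *Problem $(\mathcal P)$ has a global minimizer.*

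*Proof.* The pair $(0,0)$ is feasible, and feasible pairs satisfy $\|\Delta y\|\leqslant\beta g(-M)\|u\|$. A minimizing sequence therefore has a subsequence converging weakly in $L^2(\Omega)\times\mathcal Y$. The states converge uniformly, so the limit is feasible. It is optimal by weak lower semicontinuity of $J$. □

The Lagrangian $J+(p,G)-\int(y+M)\,d\mu$ leads to the optimality system

$$(OS)\qquad\begin{cases}-\Delta p^*+\beta u^*g'(y^*)p^*=y_d-y^*+\mu^*,\quad p^*|_{\partial\Omega}=0,\\ u^*=\operatorname{proj}_{[u_a,u_b]}\big(-\frac\beta\alpha g(y^*)p^*\big),\\ \mu^*\geqslant0,\quad\operatorname{supp}\mu^*\subset\{y^*=-M\},\end{cases}$$

whose first line is understood as in (2.3).

**Theorem 2.5.** *For a local minimizer $(u^*,y^*)$ of $(\mathcal P)$, the following are equivalent.*

*(i) System $(OS)$ holds with some $p^*\in L^2(\Omega)$ and some finite measure $\mu^*$.*

*(ii) System $(OS)$ holds with some $p^*\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and some finite measure $\mu^*\in H^{-1}(\Omega)$.*

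*(iii) No component of $\{y^*>-M\}$ is saturated.*

*(iv) The pair $(u^*,y^*)$ is regular.*

*In this case $u^*\in H_0^1(\Omega)\cap L^\infty(\Omega)$.*

*Proof.* Lemma 2.3 gives (iii)⇒(iv), Lemma 2.1(b) gives (iv)⇒(i), and Lemma 2.2 gives (i)⇔(ii).

Assume (i) and take the multipliers from Lemma 2.2. By (F1), $p^*$ tends to zero at $\partial\Omega$. Hence $u^*<u_b$ a.e. near $\partial\Omega$, and a saturated component $\omega$ would satisfy $\overline\omega\subset\Omega$. Then $y^*$ would be subharmonic in $\omega$ and equal to $-M$ on $\partial\omega$. This contradicts $y^*>-M$ in $\omega$ and proves (iii).

The regularity of $u^*$ follows from (ii) and the projection formula. □

**Remark 2.6.** If $u_a=0$, then $y^*$ is subharmonic, so every component of $\{y^*>-M\}$ reaches $\partial\Omega$. If $\partial\Omega$ is also connected, there is only one component. System $(OS)$ then fails exactly when $u^*=u_b\chi_{\{y^*>-M\}}$.

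## 3 EXCEPTIONAL VOLTAGES

On a saturated component, the state solves an obstacle problem whose only free parameter is $\lambda=\beta u_b$. We show that a function $q$ as in Lemma 2.3 can exist only for a small set of such parameters.

### 3.1 STATE EQUATION

Put $h(t):=g(t-M)$. Sets such as $\{w>0\}$ are understood as subsets of $\Omega$. We call $(\lambda,w)\in(0,\infty)\times(H^1(\Omega)\cap C(\overline\Omega))$ a *critical pair* if

$$w\geqslant0,\qquad\Delta w=\lambda h(w)\chi_{\{w>0\}}\ \text{ in }\Omega,\qquad w(\partial\Omega)\subset\{0,M\},\tag{3.1}$$

and if there is $q\in H_0^1(\Omega)$ with $\|q\|=1$ and

$$\begin{cases}q\geqslant0,\quad q=0\ \text{ a.e. on }\{w=0\},\\ \Delta q-\lambda h'(w)q\geqslant0\ \text{ in }\Omega,\ \text{ with equality in }\{w>0\},\end{cases}\tag{3.2}$$

in the sense of distributions. Let $\Sigma=\Sigma(\Omega,g,M)$ be the set of all $\lambda$ that occur in critical pairs.

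The maximum principle gives $0\leqslant w\leqslant M$. Since $\partial\Omega$ has finitely many components, only finitely many traces of $w$ are possible. If two critical pairs have the same trace, the difference of their second entries lies in $\mathcal Y$.

Moreover, $\{w>0\}$ has finitely many components. Indeed, by the maximum principle the closure of each one meets $\{\xi\in\partial\Omega:w(\xi)=M\}$. Since $\Omega$ is Lipschitz, this compact set is covered by finitely many open sets $O$ such that $O\cap\Omega$ is connected and contained in $\{w>0\}$.

**Lemma 3.1.** *Let $0\leqslant v\in H^1(\Omega)\cap C(\overline\Omega)$ with $\Delta v\in L^2(\Omega)$, and let $E$ be a union of components of $\{v>0\}$. Then $v\chi_E\in H^1(\Omega)\cap C(\overline\Omega)$, its value at each boundary point is $0$ or that of $v$, and $\Delta(v\chi_E)=\chi_E\Delta v$.*

*Proof.* Continuity is clear at zeros of $v$. Near any other point of $\overline\Omega$, the function $\chi_E$ is constant in $\Omega$, by local connectedness.

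Choose a smooth convex $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta'=1$ on $[2,\infty)$. Set $\theta_\varepsilon(t)=\varepsilon\theta(t/\varepsilon)$. Locally, $\chi_E\theta_\varepsilon(v)$ coincides with $0$ or with $\theta_\varepsilon(v)$. It is therefore bounded in $H^1(\Omega)$, and

$$\Delta\big(\chi_E\theta_\varepsilon(v)\big)=\chi_E\big(\theta_\varepsilon'(v)\Delta v+\rho_\varepsilon\big),\qquad\rho_\varepsilon:=\theta_\varepsilon''(v)|\nabla v|^2\geqslant0.$$

As $\varepsilon\to0$, the functions $\rho_\varepsilon=\Delta\theta_\varepsilon(v)-\theta_\varepsilon'(v)\Delta v$ converge in distributions to $\chi_{\{v=0\}}\Delta v=0$. Being nonnegative, they converge to zero in $L^1_{loc}(\Omega)$. Passing to the limit proves the lemma. □

**Lemma 3.2.** *The set $\Sigma$ is closed in $\mathbb R$. For each $\Lambda>0$ there is $C$ such that any two critical pairs $(\lambda,w)$ and $(\hat\lambda,\hat w)$ with the same trace and $\lambda,\hat\lambda\leqslant\Lambda$ satisfy, with $d:=\hat w-w$,*

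$$|\hat\lambda-\lambda|\leqslant C\|d\|^2,\tag{3.3}$$

$$\|\nabla d\|^2+\int_{\{w=0\}}|d|\,dx\leqslant C\|d\|^2.\tag{3.4}$$

*Moreover, $d^-\in H_0^1(\{w>0\})$.*

*Proof.* Testing (3.2) with $q$ gives $\|\nabla q\|^2\leqslant\lambda\max_{[0,M]}|h'|$. By Poincaré's inequality, $\Sigma$ is bounded away from zero. From $-\Delta q\leqslant Cq$ and the comparison principle we get $q\leqslant C\,\Gamma q\leqslant C$. Consequently $1=\|q\|^2\leqslant C\int q\,dx$.

The function $d^-\in H_0^1(\Omega)\cap C(\overline\Omega)$ vanishes on $\overline\Omega\setminus\{w>0\}$, so it belongs to $H_0^1(\{w>0\})$. The functional $\Delta q-\lambda h'(w)q\in H^{-1}(\Omega)$ thus vanishes on $d^-$ and is nonnegative on $d^+$. Since $q=0$ a.e. on $\{w=0\}$, Taylor's formula gives

$$\begin{aligned}0&\leqslant\int q\big(\Delta d-\lambda h'(w)d\big)\,dx\leqslant\int q\big(\hat\lambda h(\hat w)-\lambda h(w)-\lambda h'(w)d\big)\,dx\\ &\leqslant(\hat\lambda-\lambda)\int q\,h(\hat w)\,dx+C\|d\|^2.\end{aligned}$$

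Hence $\lambda-\hat\lambda\leqslant C\|d\|^2$. Exchanging the two pairs proves (3.3).

Let $\chi$ and $\hat\chi$ be the indicator functions of $\{w>0\}$ and $\{\hat w>0\}$. Testing the equation for $d$ with $d$ gives

$$\|\nabla d\|^2+\int\hat\lambda h(\hat w)(\hat\chi-\chi)d\,dx=-\int\big(\hat\lambda h(\hat w)-\lambda h(w)\big)\chi d\,dx\leqslant C\big(|\hat\lambda-\lambda|+\|d\|\big)\|d\|.$$

Now (3.4) follows from $(\hat\chi-\chi)d\geqslant(1-\chi)|d|$, from (3.3), and from $|d|\leqslant M$.

Finally, let $(\lambda_k,w_k)$ be critical pairs with $\lambda_k\to\lambda$. Along a subsequence the traces agree, and the differences of the $w_k$ are bounded in $\mathcal Y$. We may thus assume that

- $w_k\to w$ uniformly and in $H^1(\Omega)$,
- $q_k\to q$ weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$,
- $\chi_{\{w_k>0\}}\to\sigma$ weakly-$*$ in $L^\infty(\Omega)$.

Then $\Delta w=\lambda h(w)\sigma$ and $q(1-\sigma)=0$. Uniform convergence gives $\sigma=1$ on $\{w>0\}$. Since $\Delta w=0$ a.e. on $\{w=0\}$, we have $\sigma=0$ there. The second line of (3.2) passes to the limit as well, because each compact subset of $\{w>0\}$ eventually lies in $\{w_k>0\}$. Thus $\lambda\in\Sigma$. □

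For each $\lambda\in\Sigma$, fix a critical pair $(\lambda,w_\lambda)$ for which the number of components of $\{w_\lambda>0\}$ is minimal. The next lemma shows that the distance from $w_\lambda$ to nearby critical pairs is controlled by a single scalar quantity.

**Lemma 3.3.** *For each $\lambda\in\Sigma$ there is $j\in\mathbb N$ such that*

$$\|\hat w-w_\lambda\|\leqslant j\,\Big|\int_\Omega(\hat w-w_\lambda)\,dx\Big|$$

*for all critical pairs $(\hat\lambda,\hat w)$ that have the same trace as $w_\lambda$ and satisfy $|\hat\lambda-\lambda|+\|\hat w-w_\lambda\|_\infty\leqslant1/j$.*

*Proof.* Write $w=w_\lambda$ and $E=\{w>0\}$. The associated $q$ is superharmonic and of class $C^1$ in $E$. It is positive there. Otherwise it would vanish on a component, and Lemma 3.1 would allow us to remove that component, contrary to minimality.

Suppose that the assertion fails for every $j$. Let $(\lambda_j,w_j)$ be corresponding pairs and set

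$$d_j:=w_j-w\neq0,\qquad z_j:=d_j/\|d_j\|.$$

By (3.4), a subsequence of $(z_j)$ converges to some $z$, weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$. Also by (3.4), $\int_{\Omega\setminus E}|z_j|\,dx\leqslant C\|d_j\|\to0$. Together with the last assertion of Lemma 3.2, this gives

$$\|z\|=1,\qquad\int_\Omega z\,dx=0,\qquad z=0\ \text{ a.e. outside }E,\qquad z^-\in H_0^1(E).\tag{3.5}$$

On each compact subset of $E$ we have, for large $j$,

$$\Delta z_j=\lambda\frac{h(w_j)-h(w)}{\|d_j\|}+\frac{\lambda_j-\lambda}{\|d_j\|}h(w_j).$$

The last term tends to zero by (3.3). Hence $\Delta z=\lambda h'(w)z$ in $E$.

By (3.5), there is a component $\omega$ of $E$ such that $\phi:=z^-\chi_\omega\in H_0^1(\omega)$ is nonzero. Define

$$Q(\varphi):=\int_\omega|\nabla\varphi|^2+\lambda h'(w)\varphi^2\,dx.$$

Testing the equation for $z$ with $\phi$ gives $Q(\phi)=0$. On the other hand, Picone's identity gives $Q(\varphi)=\int_\omega q^2|\nabla(\varphi/q)|^2dx\geqslant0$ for $\varphi\in C_c^\infty(\omega)$. So $\phi$ minimizes $Q$ on $H_0^1(\omega)$ and solves $\Delta\phi=\lambda h'(w)\phi$ in $\omega$. By the strong maximum principle $\phi>0$ in $\omega$, that is, $z<0$ in $\omega$.

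For $0\leqslant\eta\in C_c^\infty(\Omega)$, test the equation for $\phi$ with $\eta\min\{\phi/\varepsilon,1\}\in H_0^1(\omega)$. We obtain

$$\int\min\{\phi/\varepsilon,1\}\big(\nabla\phi\cdot\nabla\eta+\lambda h'(w)\phi\eta\big)\,dx=-\frac1\varepsilon\int_{\{\phi<\varepsilon\}}\eta|\nabla\phi|^2\,dx\leqslant0.\tag{3.6}$$

Letting $\varepsilon\to0$ shows that $\Delta\phi-\lambda h'(w)\phi\geqslant0$ in $\Omega$. By Lemma 3.1, $(\lambda,w\chi_\omega)$ is therefore a critical pair, with $\phi/\|\phi\|$ in the role of $q$.

Minimality now gives $E=\omega$. Hence $z<0$ in $E$ and $z=0$ a.e. elsewhere, which contradicts $\int z\,dx=0$. □

We conclude with the covering argument familiar from Sard's theorem [15].

**Theorem 3.4.** *The closed set $\Sigma$ has $\sigma$-finite $\frac12$-dimensional Hausdorff measure. In particular, its Hausdorff dimension is at most $1/2$, and its complement is open, dense and of full measure.*

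*Proof.* Split $\Sigma$ according to the trace of $w_\lambda$ and the integer $j$ from Lemma 3.3. Since $\mathbb R\times C(\overline\Omega)$ is separable, each part is a countable union of sets $S$ for which $\{(\lambda,w_\lambda):\lambda\in S\}$ has diameter at most $1/j$.

Put $t_\lambda:=\int w_\lambda\,dx\in[0,M|\Omega|]$. By (3.3) and Lemma 3.3,

$$|\hat\lambda-\lambda|\leqslant Cj^2|t_{\hat\lambda}-t_\lambda|^2\quad\text{for all }\lambda,\hat\lambda\in S.$$

Dividing $[0,M|\Omega|]$ into $N$ equal intervals thus covers $S$ by $N$ sets of diameter at most $C_SN^{-2}$. Letting $N\to\infty$ gives $\mathcal H^{1/2}(S)<\infty$. □

### 3.2 CONTROL PROBLEM

We can now state the main result. None of its hypotheses involves the minimizer, $y_d$ or $\alpha$.

**Theorem 3.5.** *In addition to the assumptions of Section 1, let one of the following conditions hold:*

*(a) $u_b=\infty$;*

*(b) $u_b<\infty$ and $\beta u_b\notin\Sigma$, where $\Sigma=\Sigma(\Omega,g,M)$ is the closed set of Hausdorff dimension at most $1/2$ from Theorem 3.4;*

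*(c) $g(t)>tg'(t)$ for all $t\in(-M,0)$, which for (1.1) means $M\leqslant1/3$.*

*Then every feasible pair is regular. Every local minimizer $(u^*,y^*)$ of $(\mathcal P)$ satisfies $(OS)$ with*

$$u^*,\,p^*\in H_0^1(\Omega)\cap L^\infty(\Omega)\quad\text{and a finite measure }\mu^*\in H^{-1}(\Omega).$$

*Proof.* Suppose that a feasible pair $(u,y)$ is not regular, and take $E$, $q$ and $\mu$ from Lemma 2.3. Then $u_b<\infty$, so (a) fails. By Lemma 3.1, $(\beta u_b,(y+M)\chi_E)$ is a critical pair, so (b) fails. Testing (2.9) with $y$ gives

$$\beta u_b\int_Eq\,\big(g(y)-yg'(y)\big)\,dx=-M\mu(K)\leqslant0.$$

Since $y>-M$ in $E$ and $g(t)>tg'(t)$ holds automatically for $t\geqslant0$, (c) fails as well. For (1.1), note that $g(t)-tg'(t)=(1+3t)(1+t)^{-3}$.

Thus all feasible pairs are regular, and Theorem 2.5 applies. □

Case (a) includes the problem treated in [7]. Regularity also persists under a small positive lower bound on the control.

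**Corollary 3.6.** *Let $u_b<\infty$ and assume (b) or (c). There is $\varepsilon\in(0,u_b)$, independent of $y_d$ and $\alpha$, such that for $0<u_a\leqslant\varepsilon$ every local minimizer satisfies $(OS)$ with $p^*\in L^2(\Omega)$ and a finite measure $\mu^*$.*

*Proof.* Otherwise, Lemma 2.1 gives bounds $u_{a,k}\downarrow0$ and feasible pairs $(u_k,y_k)$ with abnormal multipliers $(p_k,\mu_k)$, where $\|p_k\|=1$. Along a subsequence, $(u_k,y_k)$ converges weakly in $L^2(\Omega)\times\mathcal Y$ to a pair $(u,y)$ that is feasible for $u_a=0$.

The masses $\mu_k(\Omega)=-(p_k,L_ky_k)/M$ are bounded. As the adjoint of a compact operator, $\Gamma$ is compact from finite measures to $L^2(\Omega)$. Hence a subsequence of $p_k=\Gamma(\mu_k-c_kp_k)$ converges strongly to some $p\neq0$.

For $\hat y\in\mathcal Y_M$ and $0\leqslant v\leqslant u_b$, inequality (2.4) gives

$$\big(p_k,\ L_k(\hat y-y_k)+\beta g(y_k)(\max\{v,u_{a,k}\}-u_k)\big)\geqslant0.$$

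The second factor converges weakly in $L^2(\Omega)$. In the limit we obtain (2.4) at $(u,y)$ with $e=f=0$, contradicting Theorem 3.5. □

## 4 EXAMPLES

We now show that exceptional voltages do occur and that the constant $1/3$ is optimal. Throughout this section, $g$ is given by (1.1), $u_a=0$ and $u_b=1$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $\Omega$, and let $\tau:=\Gamma1$ be its torsion function.

A function $y\in\mathcal Y$ with $\min y>-1$ is called *semistable* if, for some $\lambda>0$,

$$\Delta y=\lambda g(y),\qquad\int|\nabla\varphi|^2+\lambda g'(y)\varphi^2\,dx\geqslant0\quad\text{for all }\varphi\in H_0^1(\Omega).\tag{4.1}$$

Let $m=m(\Omega,M)\in[0,M]$ be the supremum of $\|y\|_\infty$ over all semistable $y\in\mathcal Y_M$.

**Lemma 4.1.** *If $m<M$, there are $\beta_*>0$, $\alpha_0>0$ and a nonempty open set of targets $y_d\in L^2(\Omega)$ such that, for $\beta=\beta_*$ and $\alpha\leqslant\alpha_0$, no global minimizer of $(\mathcal P)$ satisfies $(OS)$.*

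*Proof.* The feasible states form the set

$$F_\beta=\{y\in\mathcal Y_M:0\leqslant\Delta y\leqslant\beta g(y)\}.$$

Let $\beta_*$ be the infimum of all $\beta$ for which some $y\in F_\beta$ attains the value $-M$. The state $-M\tau/\|\tau\|_\infty$ shows that $\beta_*<\infty$. The bound $|y|\leqslant\beta g(-M)\tau$ on $F_\beta$ shows that $\beta_*>0$. By weak compactness in $\mathcal Y$, there is $y_*\in F_{\beta_*}$ with $\min y_*=-M$.

We claim that $y\geqslant-m$ for all $y\in F_\beta$ if $\beta<\beta_*$. Suppose not, and let $(u,y)$ minimize $\Phi=-\frac12\|(y+m)^-\|^2$ over the weakly compact set of feasible pairs. Then $(y+m)^-\neq0$ and $K=\emptyset$.

By part (a) or (b) of Lemma 2.1, there is $p\neq0$ that satisfies (2.6) and either $Lp=0$ or $Lp=-(y+m)^-$. In both cases $p\in\mathcal Y$ and $Lp\leqslant0$. Since $c=0$ a.e. on $\{p>0\}$, testing with $p^+$ gives $p\leqslant0$. Thus $q=-p$ satisfies $-\Delta q\geqslant-cq\geqslant0$ and is positive. By (2.6), $u\equiv1$. Picone's identity and $Lq\geqslant0$ now show that $y$ is semistable. Hence $y\geqslant-m$, a contradiction.

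Now let $\beta=\beta_*$. By the claim and Lemma 2.1(c), every regular feasible pair satisfies $y\geqslant-m$. Therefore it satisfies

$$\|y-y_*\|\geqslant\delta:=\|(y_*+m)^-\|>0.$$

Let $\|y_d-y_*\|<\delta/3$ and $\alpha|\Omega|\leqslant\delta^2/3$. Then $2J>4\delta^2/9$ at every regular pair, while $2J<4\delta^2/9$ at the pair with state $y_*$. No global minimizer is regular, and Theorem 2.5 completes the proof. □

Part (a) of the next lemma is the classical estimate for semistable solutions, obtained by the method of Crandall and Rabinowitz [9]; see also [10]. We include the short proof to cover our class of domains. Part (b) uses a theorem of van den Berg [2, Theorem 1] (see also [11]): for $n\geqslant2$ and each $\varepsilon>0$, there is a bounded connected open set with $\lambda_1\|\tau\|_\infty<1+\varepsilon$.

**Lemma 4.2.** *(a) For each $\Omega$ there is $M^*<1$ such that $m(\Omega,M)\leqslant M^*$ for all $M$.*

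*(b) For $n\in\{2,3\}$ and $M\in(1/3,1)$, there is a smooth bounded domain with $m(\Omega,M)<M$.*

*Proof.* (a) Let $y$ be semistable and $w=1+y\in(0,1]$. From (4.1) we get $2\lambda\leqslant\lambda_1$. Take $\varphi=w^{-2}-1$ in (4.1) and test the equation with $w^{-5}-1$. This gives

$$2\lambda\int w^{-3}(w^{-2}-1)^2dx\leqslant4\int w^{-6}|\nabla w|^2dx\leqslant\tfrac45\lambda\int w^{-7}dx.$$

Hence $\frac65\int w^{-7}dx\leqslant4\int w^{-5}dx$, and Hölder's inequality yields $\int w^{-7}dx\leqslant C$.

It follows that $y$ is bounded in $\mathcal Y\hookrightarrow C^{0,1/2}(\overline\Omega)$ by a constant depending only on $\Omega$. With $w_0=\min w$, we thus have $w\leqslant Cw_0$ within distance $w_0^2$ of a minimum point. The cone condition gives $w_0^{2n-7}\leqslant C$. Since $2n<7$, this bounds $w_0$ from below.

(b) Let $0<\varepsilon\leqslant1$, and exhaust the set from [2] by smooth subdomains. Their first eigenvalues converge to that of the set, and their torsion functions are smaller. We thus find a smooth $\Omega$ with $\lambda_1\|\tau\|_\infty\leqslant1+\varepsilon$.

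Let $y\in\mathcal Y_M$ be semistable. After a dilation, which preserves $\lambda_1\|\tau\|_\infty$, we may assume $\lambda=1$. With $v=-y$ and $F(t)=(1-t)^{-2}$, we have $-\Delta v=F(v)\geqslant\frac{27}4v$. Testing with the first eigenfunction gives $\lambda_1\geqslant27/4$. Therefore $s:=\frac94\tau$ satisfies

$$0\leqslant s\leqslant\frac{1+\varepsilon}3,\qquad-\Delta s=F(1/3)\geqslant F(s)-18\varepsilon.$$

Set $d:=(v-s)^+$, extended by zero to $\mathbb R^n$. Since $F''\geqslant6$ on $[0,1)$,

$$-\Delta(v-s)\leqslant F'(v)d-3d^2+18\varepsilon\quad\text{on }\{d>0\}.$$

Fix $x_0\in\Omega$ and let $\eta(x)=\exp(-\varepsilon^{1/4}|x-x_0|)$. Test the last inequality with $d\eta^2$ and use (4.1) with $\varphi=d\eta$. Since $|\nabla(d\eta)|^2=\nabla d\cdot\nabla(d\eta^2)+d^2|\nabla\eta|^2$, we obtain, with Young's inequality,

$$3\int d^3\eta^2dx\leqslant\int\big(18\varepsilon d+\varepsilon^{1/2}d^2\big)\eta^2dx\leqslant2\int d^3\eta^2dx+C\varepsilon^{3/2}\int_{\mathbb R^n}\eta^2dx.$$

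Consequently $\int_{B_1(x_0)}d^3dx\leqslant C\varepsilon^{3/2-n/4}\leqslant C\varepsilon^{3/4}$, with $C$ independent of $\Omega$.

The truncation used in (3.6) shows that $-\Delta d\leqslant F(M)$ in $\mathbb R^n$. For $0<\rho\leqslant1$, the mean value inequality and Hölder's inequality therefore give

$$d(x_0)\leqslant C\rho^{-n/3}\varepsilon^{1/4}+F(M)\rho^2.$$

With $\rho=\varepsilon^{1/12}$ we conclude that

$$m(\Omega,M)\leqslant\frac{1+\varepsilon}3+\big(C+F(M)\big)\varepsilon^{1/6}.$$

The right-hand side is less than $M$ for small $\varepsilon$. □

The two lemmas together prove the following.

**Theorem 4.3.** *Let $g(t)=(1+t)^{-2}$, $u_a=0$ and $u_b=1$. Consider either of the following situations:*

*(a) $\Omega$ is any domain as in Section 1, and $M\in(M^*,1)$ with $M^*$ from Lemma 4.2;*

*(b) $n\in\{2,3\}$, $M\in(1/3,1)$ is arbitrary, and $\Omega$ is a suitable smooth domain depending on $M$.*

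*Then there are $\beta,\alpha_0>0$ and a nonempty open set of targets such that, for all $\alpha\leqslant\alpha_0$, system $(OS)$ fails at every global minimizer of $(\mathcal P)$. It fails even if $p^*$ is sought in $L^2(\Omega)$ and $\mu^*$ among all finite measures.*

On an interval, the possible exceptions can be computed.

**Example 4.4.** Let $\Omega=(-1,1)$. The classical quadrature for $y''=\lambda g(y)$, $y(\pm1)=0$ (see, e.g., [12]) shows that a solution with minimum $-t$ exists exactly when

$$\lambda=b(t):=\frac{1-t}2\Big(\sqrt t+(1-t)\operatorname{artanh}\sqrt t\Big)^2.$$

Suppose that a feasible pair is not regular, and take $q$ from Lemma 2.3.

If $K=\emptyset$, then $u\equiv1$, $q>0$ and $Lq=0$. For any solution $\hat y$ with parameter $\lambda$, convexity of $g$ gives

$$0=-(q,L(\hat y-y))\geqslant(\lambda-\beta)(q,g(\hat y)).$$

Hence $\beta=\max b$.

Otherwise $K=[x_1,x_2]$, because $y$ is convex. By reflection we may assume that $q>0$ on $(-1,x_1)$. There $q$ and $y'$ solve the same linear equation, so their Wronskian is constant. This gives

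$$\beta g(-M)\,q(x_1)=-q'(-1)y'(-1)>0.$$

Since $q$ is continuous, $x_1=x_2$ and both components are saturated. Hence $u\equiv1$ and $\beta=b(M)$.

Thus every local minimizer satisfies $(OS)$ whenever $\beta\notin\{b(M),\max b\}$. For $M=0.99$, these two values are approximately $0.00525$ and $0.35$.

## 5 CONCLUSION

For $(\mathcal P)$ with $u_a\leqslant0<u_b$, the only obstruction to the optimality system at a local minimizer is saturation of the upper control bound on a whole component of $\{y^*>-M\}$. This can happen only when $\beta u_b$ lies in a closed set of dimension at most $1/2$ that does not depend on the cost. For the MEMS model in two and three dimensions, $M=1/3$ is the largest deflection bound that excludes it on all domains and for all voltages. We do not know whether the dimension bound is attained, and positive lower control bounds are covered only when they are small.
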